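# The Cost of Depth in Translating between Acyclic Horn Expressions and their Characteristic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A Horn function can be represented by clauses or by its characteristic models. Khardon proved that translating in either direction is polynomially equivalent to deciding whether two such representations agree. Babin has since proved that this decision problem is coNP-complete, even for acyclic expressions. This paper studies how the cost depends on the *depth* of the expression, the length of the longest path in its dependency graph.

We first show that Khardon's equivalence holds at each depth separately. Our main result is that at depth $d$, with $n$ variables and combined input and output size $N$, both translations and the decision problem can be solved deterministically in time

$$N^{O\left(d\,\cdot\,\min\left\{\frac{\log n}{\log(d\log n)},\ \sqrt{\frac{\log N}{\log(d\log N)}}\right\}\right)}.$$

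Translation is therefore output quasi-polynomial at polylogarithmic depth. Under the Exponential Time Hypothesis, neither of the two exponents can be improved by more than an absolute constant factor. This lower bound holds for every fixed depth, and for regularly growing depths up to $n^\gamma$ with $\gamma<1/2$.

## 1. Introduction

The characteristic models of a Horn expression are those models which cannot be obtained by intersecting other models. They determine the function, and they support efficient deduction and abduction (Dechter & Pearl, 1992; Kautz, Kearns, & Selman, 1995). Either representation can be exponentially smaller than the other, so the cost of a translation is measured against input and output together.

Khardon (1995) considered four problems: computing the characteristic models (CCM), recovering an expression from them (SID), deciding whether a list of models contains them all (CMI), and producing a missing one (CMIC). His main theorem states that the four are equivalent under polynomial reductions. He also showed that they are at least as hard as the hypergraph transversal problem (HTR).

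Both ends of this range are now understood. Babin (2026) proved that CMI is coNP-complete. His expressions are acyclic, but they contain chains of polynomially many clauses. HTR corresponds to expressions in which no clause feeds another. It has a quasi-polynomial algorithm (Fredman & Khachiyan, 1996), recently improved to $N^{O(\sqrt{\log N/\log\log N})}$ (arXiv:2612.11633, 2026). Kobayashi, Kurita, and Wasa (2026) proved a quasi-polynomial lower bound for it under the Exponential Time Hypothesis (ETH).

Between these ends, algorithms are known under additional structural restrictions. Examples are ranked expressions, in which clauses connect only consecutive levels (Defrain, Nourine, & Vilmin, 2021), and acyclic expressions of bounded degree (Defrain, Ohana, & Vilmin, 2025). We know of no earlier output quasi-polynomial algorithm for all expressions of depth two. Here we restrict only the depth.

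### 1.1 An Example

Khardon used the expression

$$(x_1x_2\cdots x_m\to\bot)(y_1\to x_1)\cdots(y_m\to x_m)$$

to show the limits of reducing translation to HTR. It has depth two and only $m^2$ characteristic models. However, it has more than $2^m$ prime implicates, since any $x_i$ in the first clause can be replaced by $y_i$. A reduction which lists the prime implicates is therefore too slow.

Few of these implicates are needed to explain why a model is maximal. Take the maximal model in which just $x_1$ and $y_1$ are false. Turning on $y_1$ violates $y_1\to x_1$. Turning on $x_1$ instead violates the first clause. This chain of two clauses explains why $y_1$ cannot be added.

At depth $d$, a chain of at most $d$ clauses always suffices, and there are at most $N^d$ such chains. We will show that if a list of characteristic models is incomplete, then a missing one can be recovered from a few chains, a few listed models, and a short string of additional bits.

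### 1.2 Overview of the Paper

Throughout, logarithms are to base two, and

$$\kappa_1=\frac{\log n}{\log(d\log n)},\qquad \kappa_2=\sqrt{\frac{\log N}{\log(d\log N)}}.$$

Section 2 gives the definitions. Section 3 proves that the four problems are equivalent at every depth (Theorem 1). Section 4 proves that they can be solved in time $N^{O(d\min\{\kappa_1,\kappa_2\})}$ (Theorem 2). Section 5 proves that ETH excludes time $O(N^{cd\max\{\kappa_1,\kappa_2\}})$ for an absolute constant $c>0$ (Theorem 3). The lower bound applies to fixed depths and to regularly growing depths up to $n^\gamma$, $\gamma<1/2$. Some cases are listed below.

| Depth | Running time | Under ETH |
|---|---|---|
| fixed $d$ | $N^{O(d\sqrt{\log N/\log\log N})}$ | exponent optimal up to a factor independent of $d$ |
| $\lceil\log^a n\rceil$, $a>0$ fixed | $N^{O(d\log n/\log\log n)}$ | exponent optimal up to a constant factor |
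| $\lfloor n^\gamma\rfloor$, $0<\gamma<1/2$ fixed | $N^{O(d)}$ | exponent optimal up to a constant factor |

Our contribution concerns $d\ge2$. For HTR, the bound with $\kappa_2$ is that of arXiv:2612.11633, whose algorithm also processes the variables in order and uses voting. Our voting rule is a variant of Winnow (Littlestone, 1988). The distinction between frequent and infrequent variables goes back to Fredman and Khachiyan. The new points in the algorithm are the use of chains in place of prime implicates, and an analysis across levels which keeps the exponent linear in $d$.

The lower bound combines Babin's chains of gates with the polynomial labels of Kobayashi et al., for which we follow the account by Mary (2026). We show that the gains from the two devices multiply.

## 2. Preliminaries

Let $V$ be a set of $n\ge4$ variables. We identify an assignment with its set of true variables. A Horn clause is written $B\to h$, with *body* $B\subseteq V$ and *head* $h\in(V\setminus B)\cup\{\bot\}$. A set $X\subseteq V$ *violates* it if $B\subseteq X$ and $h\notin X$. No assignment contains $\bot$. A Horn expression $H$ is a set of clauses, and its *models* are the sets which violate none of them.

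Forward chaining decides in polynomial time whether a set is contained in a model (Dowling & Gallier, 1984). Hence such a set can be extended greedily to a maximal model. Equivalence of Horn expressions can also be tested in polynomial time.

### 2.1 Characteristic Models

Let $closure(G)$ be the set of intersections of nonempty subfamilies of $G$. A Horn clause holds on $closure(G)$ exactly when it holds on $G$. A family is the set of models of a Horn expression exactly when it is closed under intersection.

The set $char(H)$ consists of the models which are not intersections of other models. It satisfies $closure(char(H))=models(H)$ (Dechter & Pearl, 1992; Kautz et al., 1995). Thus, for $G\subseteq models(H)$, we have $char(H)\subseteq G$ exactly when $closure(G)=models(H)$. We use the following standard description.

**Claim 1** *A model $M$ is characteristic if and only if, for some $z\in V\cup\{\bot\}$, it is maximal among the models omitting $z$.*

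**Proof:** If $M$ is maximal among the models omitting $z$, then all larger models contain $z$, so $M$ is not an intersection of them. Conversely, let $M$ be characteristic. If there is no larger model, take $z=\bot$. Otherwise take any $z\notin M$ in the intersection of all larger models. ∎

### 2.2 Depth

The *dependency graph* of $H$ has vertex set $V\cup\{\bot\}$. It has an arc from $b$ to $h$ whenever $b\in B$ for a clause $B\to h$. The *depth* of $H$ is the largest number of arcs on a directed path, and is infinite if the graph has a cycle. A Horn function has depth at most $d$ if some expression for it does.

Call $R\subseteq V$ *initial* if $B\subseteq R$ for every clause $B\to h$ with $h\in R$.

**Claim 2** *Let $R$ be initial and let $X$ be a model. Then $Y\setminus(R\setminus X)$ is a model for every model $Y$. The same holds for $Y=V$, provided $R$ contains the body of every clause with head $\bot$.*

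**Proof:** Put $Z=Y\setminus(R\setminus X)$, so that $Z\cap R\subseteq X$. Let $B\to h$ be a clause with $B\subseteq Z$. Then $h\in Y$. In the first case this is because $Y$ is a model. In the second, $h=\bot$ would give $B\subseteq X$, which is impossible. If $h\in R$, then $B\subseteq Z\cap R\subseteq X$, and so $h\in X$. Therefore $h\in Z$. ∎

### 2.3 The Computational Problems

Each problem comes with a depth bound $d$, where $1\le d\le n$.

**CCM($d$):** Given $H$ of depth at most $d$, compute $char(H)$.

**SID($d$):** Given the set $G$ of characteristic models of a Horn function of depth at most $d$, compute a Horn expression for the function.

**CMI($d$):** Given $H$ of depth at most $d$ and $G\subseteq models(H)$, decide whether $char(H)\subseteq G$.

**CMIC($d$):** Solve CMI($d$), and accompany a negative answer with a member of $char(H)\setminus G$.

The *size* of an instance is $N=n(|H|+|G|+2)$. For CCM we take $G=char(H)$. For SID we take $H$ to be an expression for the function with the fewest clauses, of whatever depth.

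Reductions are meant in Khardon's sense. They are output polynomial algorithms which may call an output polynomial subroutine, and which know a bound on its running time.

## 3. Equivalence at Every Depth

**Theorem 1** *For every $d$, the problems CCM($d$), SID($d$), CMI($d$), and CMIC($d$) are equivalent under polynomial reductions. The polynomials do not depend on $d$.*

**Proof:** Khardon (1995, Lemmas 1, 4, and 5) proves CMIC $\le$ CMI $\le$ CCM $\le$ CMIC. The first of these reductions changes $H$ only by substituting 1 for variables, which creates no arcs. The other two leave $H$ unchanged. All three therefore respect the depth bound. Lemmas 2 and 3 below supply CMI($d$) $\le$ SID($d$) $\le$ CMIC($d$). ∎

The two reductions involving SID need a way to control depth through a set of models. For $h\in V\cup\{\bot\}$, let $R_h$ be the set of variables with a path, possibly of length zero, to $h$ in the graph of $H$. Say that $G$ is *compatible* with $H$ if $closure(G)$ contains the sets

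$$Y\setminus(R_h\setminus X)\quad\text{and}\quad V\setminus(R_\bot\setminus X)$$

for all $X,Y\in G$ and $h\in V$. This can be tested in polynomial time. Indeed, a set is in $closure(G)$ exactly when it has supersets in $G$ and equals their intersection. By Claim 2, $G$ is compatible with $H$ whenever $closure(G)=models(H)$.

A Horn clause is *prime for $G$* if it holds on $G$, but fails on $G$ after any one literal is deleted. Deleting the head means replacing it by $\bot$. The next lemma is a version for sets of models of a known property of prime implicates (see Hammer & Kogan, 1995).

**Lemma 1** *If $G$ is compatible with an expression $H$ of depth at most $d$, then every set of clauses prime for $G$ has depth at most $d$.*

**Proof:** Let $B\to h$ be prime for $G$, and let $b\in B$. Some $X\in G$ contains $B\setminus\{b\}$ and omits $h$. If $h\in V$, then some $Y\in G$ contains $B$. If $h=\bot$, put $Y=V$.

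The set $Y\setminus(R_h\setminus X)$ belongs to $closure(G)$, contains $B\setminus\{b\}$, and omits $h$. It must therefore omit $b$, which shows that $b\in R_h$. So each arc arising from a prime clause can be replaced by a path of positive length in the graph of $H$. That graph has no walk with more than $d$ arcs. ∎

**Lemma 2** *CMI($d$) is polynomially reducible to SID($d$).*

**Proof:** If $G$ is not compatible with $H$, answer No. Otherwise $closure(G)$ has depth at most $d$ by Lemma 1, since its prime clauses represent it. After deleting the members of $G$ which are intersections of others, we have a legal input to SID($d$).

Run the subroutine for the time it is allowed when an expression with $|H|$ clauses exists. Answer Yes exactly when it stops within this time and returns an expression equivalent to $H$. ∎

For the other direction we follow Khardon in using the theorem of Angluin, Frazier, and Pitt (1992). It provides an algorithm which identifies a Horn function from membership and equivalence queries. Its running time is polynomial in $n$ and in the size of a shortest Horn expression, and all its hypotheses are Horn expressions.

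**Lemma 3** *SID($d$) is polynomially reducible to CMIC($d$), and the expression produced has depth at most $d$.*

**Proof:** Run the learner with target $closure(G)$, answering membership queries directly. We may assume that it submits its final expression as an equivalence query.

Let $F$ be a hypothesis. If a member of $G$ violates $F$, return it as a counterexample. Otherwise discard any tautologies in $F$, and delete literals from each clause until it is prime for $G$. The resulting expression $F'$ satisfies

$$closure(G)\subseteq models(F')\subseteq models(F).$$

The set $G$ is compatible with an expression of depth at most $d$ for the target. By Lemma 1, $F'$ has depth at most $d$.

Call CMIC($d$) on $F'$ and $G$. If the answer is Yes, output $F'$ and stop. Otherwise we receive $X\in char(F')\setminus G$. This set is not an intersection of other models of $F'$, so it is outside $closure(G)$. It is a model of $F$, and we return it as a counterexample.

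All answers given to the learner are correct, so the simulation ends after polynomially many steps. ∎

## 4. An Algorithm for Depth $d$

**Theorem 2** *The problems CCM($d$), SID($d$), CMI($d$), and CMIC($d$) can be solved deterministically in time $N^{O(d\min\{\kappa_1,\kappa_2\})}$. The implied constant is absolute.*

Let $G\subseteq models(H)$. A *seed* is a set which is contained in some model of $H$ and in no member of $G$. A *witness* is a seed which is itself a model. Write $L=\log N$. For parameters $\varepsilon,\delta\in(0,1/2]$, each the reciprocal of an integer at most $N^{O(1)}$, put

$$\rho=\frac{L}{\log(1/\varepsilon)},\qquad m=\min\Big\{n,\frac{4dL}{\varepsilon}\Big\},\qquad r=1+\Big\lfloor\frac{\log m}{\log(1/\delta)}\Big\rfloor .$$

**Proposition 1** *If $H$ has depth at most $d$, one can find a seed, or determine that none exists, in time*

$$N^{O\left(d(\rho+r)+\min\{d,\log n\}/\delta\right)}.$$

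**Proof of Theorem 2:** Since $d\le n\le N$, both $\kappa_1$ and $\kappa_2$ are at least $1/2$. We use two choices of parameters.

First take $K=d\log n$, $1/\delta=1+\lceil K^{1/8}\rceil$, and $\varepsilon=1/N$. Then $\rho=1$ and $r=O(\kappa_1)$. Moreover,

$$\min\{d,\log n\}/\delta=O(K^{5/8})=O(K/\log K)=O(d\kappa_1).$$

Next take $K=dL$, $1/\delta=1+\lceil K^{1/8}\rceil$, and $\log(1/\varepsilon)=\lceil\sqrt{L\log K}\rceil$. Then $\rho\le\kappa_2$. Also $\log m\le3+\log K+\sqrt{L\log K}$, so $r=O(\kappa_2)$. Since $\min\{d,\log n\}\le d^{3/4}L^{1/4}$,

$$\min\{d,\log n\}/\delta=O\big(d\sqrt L/K^{1/8}\big)=O(d\kappa_2).$$

Thus a seed can be found within the time stated in the theorem.

To solve CMIC($d$), consider each $z\in V\cup\{\bot\}$ in turn. Put $H_\bot=H$. For $z\in V$, form $H_z$ by deleting the clauses with $z$ in the body, replacing each head $z$ by $\bot$, and adding $z\to\bot$. The expression $H_z$ has depth at most $d$, and its models are the models of $H$ which omit $z$.

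Search for a seed for $H_z$ and $\{M\in G: z\notin M\}$. A seed extends to a maximal model of $H_z$, which lies in $char(H)\setminus G$ by Claim 1. Conversely, every member of $char(H)\setminus G$ is a seed for some $z$.

This solves CMIC($d$) and CMI($d$). Repeated calls starting from $G=\emptyset$ solve CCM($d$), and Lemma 3 solves SID($d$). In both cases there are $N^{O(1)}$ calls, each on $n$ variables and of size $N^{O(1)}$. This changes the exponent by at most a constant factor. ∎

The rest of the section proves Proposition 1. We assume that a witness exists and show that some seed has a short description. The algorithm tries all short descriptions.

### 4.1 Chains and Forced Values

The *level* $\lambda(v)\in\{0,\dots,d\}$ is the length of a longest path ending at $v$. Order the variables by nondecreasing level. The variables of a body then precede its head.

We use two families of sets.

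- $\mathcal T$ consists of all unions of at most $d$ *pieces*. A piece is a singleton, or a set $B\setminus\{y\}$ where $B$ is a body in $H$ and $y\in B$.
- $\mathcal C$ consists of the singletons and the sets $V\setminus(M\cup\{x\})$, where $M\in G$ and $x\in V$.

There are fewer than $N$ pieces, so $|\mathcal T|\le N^d$. Also $|\mathcal C|\le N$.

**Lemma 4** *Let $X$ be a model and let $y\notin X$. Suppose that $X\cup\{u\}$ is not a model for $u=y$, nor for any $u\notin X$ with $\lambda(u)>\lambda(y)$. Then there is $T\in\mathcal T$ such that $T\subseteq X$ and no model contains $T\cup\{y\}$.*

**Proof:** Put $y_1=y$. Given $y_i$, choose a clause $B_i\to y_{i+1}$ violated by $X\cup\{y_i\}$. Then $y_{i+1}\notin X$, and $y_i\in B_i$ because $X$ is a model. If $y_{i+1}\ne\bot$, its level exceeds that of $y_i$, and we can continue.

The sequence is a path in the dependency graph, so it reaches $\bot$ after at most $d$ clauses. Take $T=\bigcup_i(B_i\setminus\{y_i\})\subseteq X$. A model containing $T\cup\{y\}$ would contain $y_2,y_3,\dots$ in turn, and would violate the last clause. ∎

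A *prefix* assigns values to an initial segment of the order. Its *ones* and *zeros* are the variables assigned 1 and 0. It is *viable* if some witness agrees with it. The following terms refer to the values preceding a variable $v$ in a viable prefix.

- The variable $v$ is *implied* if these values make the body of some clause $B\to v$ true. It must then receive 1.
- It is a *forced one* if it is not implied, and these values followed by 0 are not viable.
- It is a *forced zero* if these values followed by 1 are not viable.

**Lemma 5** *Let $X$ be a witness agreeing with a prefix. If $y$ is a forced zero of the prefix, then no model contains $X\cup\{y\}$. If $x$ is a forced one, then some member of $G$ contains $X\setminus\{x\}$.*

**Proof:** Suppose that a model $Y$ contains $X\cup\{y\}$. The set $R$ of variables preceding $y$ is initial. By Claim 2, $Y\setminus(R\setminus X)$ is a model. It contains $X$, so it is a witness. It also agrees with $X$ on $R$ and contains $y$. Thus $y$ is not a forced zero.

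A clause violated by $X\setminus\{x\}$ would have head $x$ and a body contained in $X$. Since $x$ is not implied, $X\setminus\{x\}$ is a model. Since $x$ is forced, this model is not a witness. ∎

A *completion* of a viable prefix is a witness which is maximal among those agreeing with the prefix. Given a completion $X$, call $y\notin X$ *tight* in either of two cases: $y$ is unassigned, or $y$ is a forced zero on the level of the last assigned variable.

**Lemma 6** *Let $X$ be a completion of a viable prefix. There are sets $C_x\in\mathcal C$ for the forced ones $x$, and sets $T_y\in\mathcal T$ for the tight variables $y$, such that*

$$C_x\cap X=\emptyset,\qquad T_y\subseteq X,\qquad\text{and for all }x,y:\quad x\in T_y\ \text{ or }\ y\in C_x .$$

**Proof:** By maximality, $X\cup\{u\}$ is not a model for any unassigned $u\notin X$. By Lemma 5, the same holds for a forced zero $u$. If $y$ is tight, then all variables of higher level are unassigned. Lemma 4 therefore applies to $y$, and supplies $T_y$.

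For a forced one $x$, choose $M_x\in G$ containing $X\setminus\{x\}$, and put $C_x=V\setminus(M_x\cup\{x\})$. If $x\notin T_y$ and $y\notin C_x$, then the model $M_x$ contains $T_y\cup\{y\}$, which is impossible. ∎

### 4.2 Choosing a Prefix

We now build a viable prefix, one variable at a time. The construction belongs to the analysis, and the algorithm will never have to test viability.

To *prefer* a value is to assign it if the result is viable, and to assign the other value otherwise. A variable which is not implied and misses its preferred value is forced. Some forced variables will be marked *exceptional*. We maintain the shrinking families

$$G'=\{M\in G: M\text{ contains all ones and no exceptional zero}\},$$

$$\mathcal T'=\{T\in\mathcal T: T\text{ contains all exceptional ones and no zero}\}.$$

A nonempty set $P$ of forced ones is *scattered* if $|P\setminus T|>\delta|P|$ for every $T\in\mathcal T$ containing none of the zeros. A nonempty set $Q$ of forced zeros is *scattered* if $|Q\setminus C|>\delta|Q|$ for every $C\in\mathcal C$ containing none of the ones. A scattered set stays scattered when the prefix is extended.

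The construction stops as soon as one of these conditions holds:

- **(S1)** $G'$ is empty.
- **(S2)** $\mathcal T'$ is empty.
- **(S3)** $d>\log n$, and there is a scattered set of forced ones.

Condition (S1) holds at the latest when all variables are assigned. Until the construction stops, the next variable $v$ is treated by the first rule which applies:

- **(R1)** If $v$ is implied, assign 1.
- **(R2)** If fewer than $\varepsilon|G'|$ members of $G'$ omit $v$, prefer 1.
- **(R3)** If fewer than $\varepsilon|\mathcal T'|$ members of $\mathcal T'$ contain $v$, prefer 0.
- **(R4)** If there is no scattered set of forced ones, prefer 0.
- **(R5)** If there is no scattered set of forced zeros within level $\lambda(v)$, prefer 1.
- **(R6)** Otherwise, prefer the value chosen by the vote below.

A variable is exceptional if it is treated by (R2) or (R3) and misses its preferred value. When $d>\log n$, rules (R5) and (R6) are never used.

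**The vote.** Treat $\mathcal T$ and $\mathcal C$ as separate collections of voters. Initially each member of $\mathcal T$ has weight $N^{-d}$, and each member of $\mathcal C$ has weight $N^{-1}$. Weights change only when (R6) is applied.

Let $a$ and $b$ be the total weights of the members of $\mathcal T$ and of $\mathcal C$, respectively, which contain $v$. Both are positive, because the singleton $\{v\}$ still has its initial weight. Prefer 1 if $a\ge b$, and prefer 0 otherwise.

If $\min\{a,b\}>1/2$, put $\mu_v=1/2$. Otherwise let $\mu_v$ be the smallest power of two which is at least $\min\{a,b\}$, and call $v$ a *surprise* if it misses its preferred value. Update the weights as follows.

- If $v$ receives 1, set to zero the weights of the members of $\mathcal C$ containing $v$. If $v$ is a surprise, also divide by $\mu_v$ the weights of the members of $\mathcal T$ containing $v$.
- If $v$ receives 0, do the same with $\mathcal T$ and $\mathcal C$ exchanged.

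At a surprise, the weights being divided sum to $\min\{a,b\}\le\mu_v$. Hence no weight ever exceeds 1, and each surprise adds at most 1 to the total weight.

### 4.3 Describing the Prefix

**Lemma 7** *There are at most $1+\rho$ exceptional zeros and at most $1+d\rho$ exceptional ones. At most $m$ variables are treated by (R4), (R5), or (R6).*

**Proof:** Both $G'$ and $\mathcal T'$ are nonempty before every step, and their initial sizes are at most $N$ and $N^d$. An exceptional zero multiplies $|G'|$ by less than $\varepsilon$. An exceptional one does the same to $|\mathcal T'|$. This gives the first two bounds.

Suppose that none of (R1)–(R3) applies to $v$. The value 1 then removes at least an $\varepsilon$ fraction of $G'$, and the value 0 removes at least an $\varepsilon$ fraction of $\mathcal T'$. This can happen at most $2+(d+1)(\ln N)/\varepsilon\le4dL/\varepsilon$ times, and also at most $n$ times. ∎

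Collect the variables treated by (R4) into one *group*. For each level, collect the variables of that level treated by (R5) into another group. There are at most $d+2$ groups.

**Lemma 8** *In the group of (R4), the ones preceding the last variable are exactly the group members before it which lie in a union of at most $r$ sets from $\mathcal T$. In each group of (R5), the same holds for the zeros, with sets from $\mathcal C$.*

**Proof:** Consider the prefix just before the last variable treated by (R4). Let $P$ be the set of ones assigned by (R4) so far. They are all forced, $|P|\le m$, and no subset of $P$ is scattered.

As long as $P$ is nonempty, there is therefore a set $T\in\mathcal T$ with no zeros such that $|P\setminus T|\le\delta|P|$. Select it and replace $P$ by $P\setminus T$. Since $\delta^rm<1$, at most $r$ sets are selected. Their union contains the original $P$ and no zero of this prefix.

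For a group of (R5), apply the same argument to its zeros, just before its last variable. They are forced zeros of a single level, so no subset of them is scattered. ∎

For a variable $v$ treated by (R6), put $p_v=1-\mu_v$ if it receives its preferred value, and $p_v=\mu_v$ otherwise. Let $E=(2d+1)L/\delta$.

**Lemma 9** $\ \prod_v p_v\ge 2^{-(5E+8)}$.

**Proof:** Give each surprise $v$ the cost $\log(1/\mu_v)\ge1$. Weights never exceed 1. So, at any time, the surprises in a member of $\mathcal T$ containing none of the zeros have total cost at most $dL$. Similarly, the surprises in a member of $\mathcal C$ containing none of the ones have total cost at most $L$.

*Surprises with value 0.* Fix a level on which (R6) is used. Apply Lemma 6 to the prefix ending with the last use of (R6) on that level, and to any completion. This prefix has a scattered set $P$ of forced ones.

Each surprise $y$ with value 0 on this level is tight. The set $T_y$ contains no zero, so it misses more than $\delta|P|$ elements of $P$. Therefore $y\in C_x$ for more than $\delta|P|$ elements $x\in P$. Each $C_x$ contains none of the ones, and hence contains surprises of total cost at most $L$. Summing over $x\in P$ shows that the surprises with value 0 on this level cost at most $L/\delta$. Over all levels they cost at most $(d+1)L/\delta$.

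*Surprises with value 1.* Here one application of Lemma 6 serves all levels. Take the prefix ending with the very last use of (R6). It has a scattered set $Q$ of forced zeros on its last level, and these are tight.

Every surprise $x$ with value 1, on any level, is a forced one of this prefix. The set $C_x$ misses more than $\delta|Q|$ elements of $Q$, so $x\in T_y$ for more than $\delta|Q|$ elements $y\in Q$. Summing over $y\in Q$ bounds the total cost of these surprises by $dL/\delta$.

*The other votes.* We have shown that all surprises together cost at most $E$. In particular there are at most $E$ of them, so the initial weight and all weight added later sum to at most $2+E$. Every vote removes weight at least $\min\{a,b\}\ge\mu_v/2$. Hence $\sum_v\mu_v\le2(2+E)$.

If $v$ is not a surprise, then $p_v=1-\mu_v$; this includes the case $\mu_v=1/2$. Since $\mu_v\le1/2$, we have $\log(1/p_v)\le2\mu_v$. Altogether,

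$$\sum_v\log(1/p_v)\le E+4(2+E)=5E+8.\qquad∎$$

### 4.4 From the Prefix to a Seed

Let $A$ be the set of ones of the final prefix, and let $U$ be the set of unassigned variables.

**Lemma 10** *There is a seed of one of the two forms*

$$A\cup T_1\cup\dots\cup T_i,\qquad A\cup\big(U\setminus(C_1\cup\dots\cup C_j)\big).$$

*Here the $T$'s belong to $\mathcal T$, the $C$'s belong to $\mathcal C$, $i\le1+\rho$, and $j\le1+d\rho+\min\{d,\log n\}/\delta$.*

**Proof:** Let $X$ be a completion of the final prefix.

Suppose (S1) holds. Extend $X$ to a maximal model $X^*$ of $H$. By Lemma 5, no exceptional zero $y$ lies in $X^*$. Lemma 4, applied to $X^*$, gives $T_y\in\mathcal T$ such that $T_y\subseteq X^*$ and no model contains $T_y\cup\{y\}$. Let $S$ be the union of $A$ and these sets. Then $S\subseteq X^*$. A member of $G$ containing $S$ would contain all ones and no exceptional zero, so it would belong to $G'$. Thus $S$ is a seed, and Lemma 7 bounds $i$.

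In the other two cases we take the sets of Lemma 6 and show that $X$ has the second form. Each $C_x$ is disjoint from $X$, so it suffices to cover $U\setminus X$ with few of them. All elements of $U\setminus X$ are tight.

Suppose (S2) holds, and let $y\in U\setminus X$. The set $T_y$ contains no zero and is not in $\mathcal T'$. It therefore misses an exceptional one $x$, and so $y\in C_x$. The at most $1+d\rho$ sets belonging to exceptional ones form a cover.

Suppose (S3) holds, with scattered set $P$. Each $y\in U\setminus X$ lies in $C_x$ for more than $\delta|P|$ elements $x\in P$. So every nonempty subset of $U\setminus X$ has more than a $\delta$ fraction of its elements in a single $C_x$. Greedy selection gives a cover with at most $\lceil(\ln n)/\delta\rceil$ sets. This is within the bound, since $d>\log n$. ∎

**Proof of Proposition 1:** A *description* consists of:

1. the length of the prefix and the list of exceptional variables;
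2. for each nonempty group, its last variable, the value of that variable, and the sets given by Lemma 8;
3. the form and the sets given by Lemma 10.

By Lemmas 7, 8, and 10, it suffices to try $N^{O(d(\rho+r)+\min\{d,\log n\}/\delta)}$ descriptions.

For each description we replay the construction, maintaining $G'$, $\mathcal T'$, and the weights. The conditions of (R1)–(R3) can be evaluated directly, and item 1 gives the resulting values.

Suppose none of these three rules applies to $v$. Since scattered sets stay scattered, $v$ is treated by (R4) exactly when that group is nonempty and $v$ does not come after its last variable. Failing this, the same test for the group of level $\lambda(v)$ tells whether (R5) applies. In both cases item 2 gives the value.

At a use of (R6) we branch on both values. We abandon a branch when its product of the $p_v$ falls below $2^{-(5E+8)}$. The two values of $p_v$ at a branching sum to 1, so at most $2^{5E+8}=N^{O(d/\delta)}$ branches survive at each position. Branching is needed only when $d\le\log n$.

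All weights are multiples of $N^{-d}$ between 0 and 1, so one step takes time $N^{O(d)}$. At the end of each branch we form the set specified by item 3, and test in polynomial time whether it is a seed. Descriptions which cannot be replayed are discarded.

If a seed exists, then so does a witness. For the correct description, Lemma 9 shows that the correct branch survives, and Lemma 10 shows that it yields a seed. Since every candidate is tested, no false seed is reported. ∎

## 5. A Matching Lower Bound

We use the following consequence of ETH and the sparsification lemma (Impagliazzo, Paturi, & Zane, 2001). There is $\eta>0$ such that no deterministic algorithm decides, in time $O(2^{\eta t})$, the satisfiability of 3-CNF formulas with at most $t$ variables and at most $t$ clauses.

Call a positive integer function $d(n)$ *regular* if:

- it is computable in time polynomial in $n$;
- $d(n)\le d(n+1)\le2d(n)$ for all large $n$;
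- for some $\gamma<1/2$, we have $d(n)\le n^\gamma$ for all large $n$.

Every constant function is regular.

**Theorem 3** *Assume ETH. There is a constant $c>0$ such that, for every regular $d=d(n)$, none of CCM($d$), SID($d$), CMI($d$), and CMIC($d$) has a deterministic algorithm with running time $O(N^{cd\max\{\kappa_1,\kappa_2\}})$.*

The proof rests on the following construction. For $d=1$ it is essentially that of Kobayashi et al. (2026).

**Lemma 11** *Let $t,k,d,n$ be positive integers with $d\le t$, $t>2k^2\log(4t)$, and $n\ge(4t)^{k+1}$. Let $\varphi$ be a 3-CNF formula with at most $t$ variables and at most $t$ clauses. In time $(2^{t/(kd)}n^k)^{O(1)}$ one can construct an instance $H,G$ of CMI($d$) on $n$ variables, such that $char(H)\subseteq G$ if and only if $\varphi$ is unsatisfiable.*

**Proof:** Add unused variables to $\varphi$ until there are exactly $t$. Choose a prime $q$ with $2t\le q\le4t$, and put $\beta=\lfloor\log q\rfloor$. Split the variables of $\varphi$ into $s=\lceil t/(k\beta)\rceil$ parts of size at most $k\beta$. The hypotheses give $2k<s\le t$.

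*Choice variables.* For each part $i$, the *block* $W_i$ has one variable for each assignment to that part. Let $W=\bigcup_iW_i$. Since $|W_i|\le q^k$, we can label the variables $w\in W_i$ by distinct polynomials $f_w$ over $\mathbb F_q$ of degree less than $k$.

We list at most $2t$ subsets of $W$, called *requirements*. Each block is a requirement. Each clause of $\varphi$ contributes the set of choice variables whose partial assignments satisfy it. A set with at most one element in each block meets all requirements exactly when it encodes a satisfying assignment. Give the requirements $e$ distinct points $\xi_e\in\mathbb F_q$.

*Gates and clauses.* Partition $\{1,\dots,s\}$ into sets $I_1,\dots,I_d$, possibly empty, of size at most $\lceil s/d\rceil$. Each requirement $e$ has its own gate variables $g_{e,1},\dots,g_{e,d-1}$. Put $g_{e,d}=z$, a single variable shared by all requirements. For each $e$, each $j\in\{1,\dots,d\}$, and each vector $\sigma\in\mathbb F_q^{I_j}$, the expression $H$ has the clause

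$$J_{e,j}\ \cup\ \bigcup_{i\in I_j}\{w\in W_i: f_w(\xi_e)\ne\sigma_i\}\ \longrightarrow\ g_{e,j},$$

where $J_{e,1}=e$, and $J_{e,j}=\{g_{e,j-1}\}$ for $j>1$.

The depth is at most $d$. There are at most $tq^k+2td\le(4t)^{k+1}$ variables, and we add unused ones to reach $n$. Since $\log q\le2\beta$, the number of clauses is at most $qd\cdot q^{\lceil s/d\rceil}\le q^3\,2^{2t/(kd)}$.

*The models.* Say that $Z\subseteq W$ *cuts* $(e,j)$ if either of the following holds:

- $j=1$ and $Z$ meets $e$;
- for some $i\in I_j$, the set $Z$ contains two elements of $W_i$ whose labels differ at $\xi_e$.

In both cases a subset of $Z$ of size at most two already cuts $(e,j)$. Moreover, $Z$ cuts $(e,j)$ exactly when it meets the bodies of all clauses for $(e,j)$.

Regard $g_{e,0}$ as always true. A set $X$ is then a model exactly when

$$W\setminus X\text{ cuts every }(e,j)\text{ for which }g_{e,j-1}\text{ is true and }g_{e,j}\text{ is false in }X.\tag{1}$$

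Once $W\setminus X$ is fixed, the remaining constraints are positive units and implications between two gates. The models with this choice part are therefore closed under union.

Let $G$ consist of $V$ and the following sets. For each $u\in V$ and each $Z\subseteq W$ with $|Z|\le2k$, take the largest model $X$ with $W\setminus X=Z$ and $u\notin X$, if there is one. These sets can be computed greedily within the stated time. Since $V$ is a model, Claim 1 shows that a characteristic model belongs to $G$ exactly when it omits at most $2k$ choice variables.

*The unsatisfiable case.* Let $M$ be maximal among the models omitting $u\in V$, and put $Z=W\setminus M$. We show that $|Z|\le2k$.

If $u$ is neither a gate nor $z$, then $M=V\setminus\{u\}$.

If $u=g_{e,j}$ with $j<d$, let $i\le j$ be the largest index for which $g_{e,i-1}$ is true. By (1), some $Z'\subseteq Z$ of size at most two cuts $(e,i)$. The complement of $Z'\cup\{g_{e,i},\dots,g_{e,j}\}$ is a model which contains $M$ and omits $u$. Hence $Z=Z'$.

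Now let $u=z$. For each $e$, let $j(e)\le d$ be the largest index for which $g_{e,j(e)-1}$ is true. Then $g_{e,j(e)},\dots,g_{e,d}$ are false, and $Z$ cuts $(e,j(e))$. If $Z$ had at most one element in each block, it would have to meet every requirement, and $\varphi$ would be satisfiable.

So $Z$ contains two elements $w,w'$ of some block $W_i$. Choose them so that the index $j^*$ with $i\in I_{j^*}$ is as large as possible. Then $j(e)\le j^*$ for all $e$, because a cut at an index above 1 needs two elements of one block.

The labels of $w$ and $w'$ agree at no more than $k-1$ points. Thus $\{w,w'\}$ cuts $(e,j^*)$ for all but at most $k-1$ requirements. Put $j'(e)=j^*$ whenever it does. For each remaining requirement, put $j'(e)=j(e)$ and select at most two elements of $Z$ which cut $(e,j(e))$.

Together with $w$ and $w'$, the selected elements form a set $Z'\subseteq Z$ of size at most $2k$ which cuts every $(e,j'(e))$. By (1), the complement of

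$$Z'\cup\{g_{e,j}: e\text{ a requirement},\ j\ge j'(e)\}$$

is a model omitting $z$. It contains $M$, because $j'(e)\ge j(e)$. Hence $Z=Z'$, and we conclude that $char(H)\subseteq G$.

*The satisfiable case.* Let $Z$ encode a satisfying assignment. It cuts every $(e,1)$, so $W\setminus Z$ is a model. Extend it to a model $M$ which is maximal among those omitting $z$.

By (1), the set $W\setminus M\subseteq Z$ cuts some $(e,j)$ for every $e$. It has at most one element in each block, so it meets every requirement, and in particular every block. Thus $M$ omits $s>2k$ choice variables, and $M\in char(H)\setminus G$. ∎

**Proof of Theorem 3:** For large $n$, put $d=d(n)$ and

$$\Delta=8d\lceil\log n\rceil^3,\qquad k=\Big\lfloor\frac{\log n}{\log\Delta}\Big\rfloor-1,\qquad t=t(n)=2dk^2\lceil\log n\rceil .$$

All implied constants below are absolute once $n$ is large enough.

Regularity gives $\Delta^2\le n$, so $k\ge1$. Since $d\log n\le\Delta\le(d\log n)^4$, we have $k=\Theta(\kappa_1)$. In particular $dk\to\infty$. From $4t\le\Delta$ we get $(4t)^{k+1}\le n$ and $2k^2\log(4t)\le k^2\log n<t$. So Lemma 11 applies.

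The construction takes time $n^{O(k)}=2^{O(t/(dk))}=2^{o(t)}$, and the size of the instance is at most $n^{O(k)}$. For any size $N$ with $n\le N\le n^{O(k)}$,

$$\kappa_2^2=O\Big(\frac{k\log n}{\log(d\log n)}\Big)=O(k^2),$$

and therefore

$$N^{cd\max\{\kappa_1,\kappa_2\}}=2^{O(c\,dk^2\log n)}=2^{O(ct)}.$$

An algorithm for CMI($d$) or CMIC($d$) with the stated running time thus decides $\varphi$ in time $2^{O(ct)+o(t)}$.

For CCM($d$), run the algorithm on $H$ with this time limit, and check that it stops with an output contained in $G$. For SID($d$), use the reduction of Lemma 2 with this time limit. If $\varphi$ is unsatisfiable, the size of the instance in either call is at most that of $H,G$, so the limit suffices. Checking the output takes time polynomial in the limit and in the size of $H,G$. Again we decide $\varphi$ in time $2^{O(ct)+o(t)}$.

Finally, suppose we are given a formula with at most $t_0$ variables and clauses. Choose the least sufficiently large $n$ with $t(n)\ge t_0$. Since

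$$t(n)=\Theta\big(d\log^3n/\log^2(d\log n)\big),$$

regularity gives $t(n)=O(t(n-1))$, and hence $t(n)=O(t_0)$. Finding $n$ takes time $n^{O(1)}=2^{o(t_0)}$. The total time is $2^{O(ct_0)+o(t_0)}$, which contradicts ETH when $c$ is a sufficiently small multiple of $\eta$. ∎

**Corollary 1** *If $d(n)=(\log n)^{O(1)}$, all four problems can be solved in time quasi-polynomial in $N$. If $d(n)$ is regular and $d(n)=(\log n)^{\omega(1)}$, then under ETH none of them can.*

**Proof:** The first statement follows from Theorem 2. For the second, the instances above have $\log N=O(\log^2n)$ and $t\ge d(n)$. Quasi-polynomial time on them is therefore $2^{o(t)}$, and the same argument contradicts ETH. ∎

## 6. Conclusions

The two translations between Horn expressions and characteristic models remain equivalent to their decision problem at every depth. At depth $d$, they can be solved in time $N^{O(d\min\{\kappa_1,\kappa_2\})}$. Under ETH, each of the two exponents is optimal in the worst case up to a constant factor, for fixed depths and for regular depths up to $n^\gamma$ with $\gamma<1/2$. This accounts for the increase in cost from the hypergraph transversal problem to the deep expressions used in proving coNP-completeness.

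Two questions remain. Our algorithm needs an order in which bodies precede heads, and we have not treated cyclic expressions. Also, at each fixed depth the running time has the same form as for HTR, but we do not know whether the problems at depth two are polynomially reducible to HTR.

## References

Angluin, D., Frazier, M., & Pitt, L. (1992). Learning conjunctions of Horn clauses. *Machine Learning*, 9, 147–164.

arXiv:2612.11633 (2026). Monotone Boolean duality testing in $N^{O(\sqrt{\log N/\log\log N})}$ time. Preprint.

Babin, M. (2026). Completeness of canonical closure representations is coNP-complete. arXiv:2607.18534.

Dechter, R., & Pearl, J. (1992). Structure identification in relational data. *Artificial Intelligence*, 58, 237–270.

Defrain, O., Nourine, L., & Vilmin, S. (2021). Translating between the representations of a ranked convex geometry. *Discrete Mathematics*, 344. arXiv:1907.09433.

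Defrain, O., Ohana, A., & Vilmin, S. (2025). Translating between the representations of an acyclic convex geometry of bounded degree. arXiv:2506.24052.

Dowling, W. F., & Gallier, J. H. (1984). Linear-time algorithms for testing the satisfiability of propositional Horn formulae. *Journal of Logic Programming*, 1, 267–284.

Fredman, M. L., & Khachiyan, L. (1996). On the complexity of dualization of monotone disjunctive normal forms. *Journal of Algorithms*, 21, 618–628.

Hammer, P. L., & Kogan, A. (1995). Quasi-acyclic propositional Horn knowledge bases: Optimal compression. *IEEE Transactions on Knowledge and Data Engineering*, 7, 751–762.

Impagliazzo, R., Paturi, R., & Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63, 512–530.

Kautz, H., Kearns, M., & Selman, B. (1995). Horn approximations of empirical data. *Artificial Intelligence*, 74, 129–145.

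Khardon, R. (1995). Translating between Horn representations and their characteristic models. *Journal of Artificial Intelligence Research*, 3, 349–372.

Kobayashi, Y., Kurita, K., & Wasa, K. (2026). An ETH-based quasipolynomial lower bound for Dualization. arXiv:2610.11473.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 285–318.

Mary, A. (2026). Lower bounds for minimal-transversal enumeration of bounded-dimension hypergraphs and the maximum minimal hitting set problem. arXiv:2610.28012.
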